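**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# ON RAPID DESCENT IN BANACH SPACES: AN EXACT CONVERGENCE CRITERION FOR THE X-GREEDY ALGORITHM IN $L_2(Y)$

**Abstract.** The X-greedy algorithm approximates an element of a Banach space by descent with the best direction from a dictionary and the best step. We attach to each real Banach space $Y$ a function $K_Y(r)\ge1$ that measures the failure of the parallelogram law. If $\sum_k1/K_Y(2^k)=\infty$, the algorithm converges in $Y$ for every dictionary. For convergence in $\ell_2(Y)$ or $L_2([0,1];Y)$ this condition is necessary and sufficient. In these spaces the partial sums of the series also determine the worst error on the convex hull of a dictionary, up to a factor and a constant in the exponent. In the Orlicz sequence space with $M''(t)=\ln^\alpha(e+1/t)$ and the Luxemburg norm, the algorithm converges for every dictionary exactly when $|\alpha|\le2$.

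---

Ivanov's note <sup>(1)</sup> studies descent with minimization along each chosen direction. Among the uses of such methods it names best linear approximation in any norm by any set of elements. Its convergence argument is finite-dimensional and rests on compactness. Without compactness it is unclear which norms make even the most rapid descent converge, namely the descent that takes the best direction and the best step each time. This method is now called the X-greedy algorithm.

In Hilbert space its convergence was proved by Jones <sup>(2)</sup>, and a rate was found by DeVore and Temlyakov <sup>(3)</sup>. Temlyakov <sup>(4)</sup> asked for a description of the Banach spaces in which it always converges. Livshits <sup>(5)</sup> constructed a smooth space in which it fails. Weak convergence holds under an additional geometric hypothesis <sup>(6)</sup>, and there are results for the Haar system <sup>(7,8)</sup>. The theorem of Ganichev and Kalton <sup>(9)</sup> concerns a different rule for the direction. The survey <sup>(10)</sup> notes the lack of a general convergence theorem.

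In this note we prove a sufficient condition for convergence, with an error estimate, in an arbitrary Banach space (Theorem 1). We show that the condition is necessary, and the estimate sharp up to constants, in the Bochner spaces $L_2(\mu;Y)$ with $\dim L_2(\mu)=\infty$ and $Y$ arbitrary (Theorem 2). We then find the exact threshold in a scale of Orlicz spaces (Theorem 3). This gives spaces not isomorphic to Hilbert space in which the algorithm always converges; no such example appears to have been published.

The closest earlier result is the criterion $\sum t_k/k=\infty$ for the weak greedy algorithm in Hilbert space with monotone weakness parameters $t_k$ <sup>(11,12)</sup>. Here the geometry of the norm takes the place of $t_k$. From <sup>(2,3)</sup> we take the idea of testing the residual against the sum of the earlier steps. Building the dictionary around a prescribed sequence of residuals follows <sup>(5,12)</sup>.

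All spaces are real and nonzero. A *dictionary* $D$ in $X$ is a set of unit vectors with dense linear span, and $A_1(D)$ is the closed convex hull of $\pm D$. The algorithm forms the residuals

$$f_0=f,\qquad f_{m+1}=f_m-t_mg_m,$$

where $(t_m,g_m)$ minimizes $\|f_m-tg\|$ over $\mathbb R\times D$. As usual, the minimum is assumed to be attained. In the *weak version* with parameter $\tau\in(0,1]$, the step $t_m$ is still optimal for $g_m$, but the decrease of $\|f_m\|^2$ need only be at least $\tau$ times the supremum of the possible decreases. The algorithm *converges in $X$* if $f_m\to0$ for every $D$, every $f$ and every run.

**A. Measuring the failure of the parallelogram law.** For $x,w\in X$ put

$$\Delta(x,w)=\|x+w\|^2+\|x-w\|^2-2\|x\|^2,\qquad S(x)=\{w:\Delta(x,w)\le1\}.$$

The function $\Delta(x,\cdot)$ is even, convex and nonnegative, and

$$2\|w\|^2-2\|x\|^2\le\Delta(x,w)\le4\|x\|\,\|w\|+2\|w\|^2. \tag{1}$$

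So $S(x)$ is a bounded, closed, convex, symmetric neighbourhood of zero. Define

$$K_X(r)=\min\{K:\ S(x)\subset K\,S(y)\ \text{ whenever }\ \|x\|,\|y\|\le r\},$$

$$I_X(m)=\sum_{0\le k\le\log_2m}\frac1{K_X(2^k)}.$$

The function $K_X$ is finite, nondecreasing and at least $1$. In Hilbert space it equals $1$. By homogeneity, for $\sigma>0$,

$$\|x\|,\|y\|\le r\sigma,\quad \Delta(x,w)\le\sigma^2\quad\Longrightarrow\quad\Delta\big(y,\,w/K_X(r)\big)\le\sigma^2. \tag{2}$$

The following lemma parallels a known property of the moduli of convexity and smoothness <sup>(13)</sup>.

**Lemma 1.** *If $X=L_2(\mu;Y)$, then $K_X(r)\le3K_Y(r)$ for all $r>0$.*

*Proof.* Let $\|x\|,\|y\|\le r$ and $w\in S(x)$. Put

$$\sigma(\omega)^2=\Delta(x(\omega),w(\omega))+r^{-2}\big(\|x(\omega)\|^2+\|y(\omega)\|^2\big).$$

Where $\sigma(\omega)=0$, all three functions vanish. Elsewhere apply (2) in $Y$. Integration gives $\Delta(y,w/K_Y(r))\le\int\sigma^2d\mu\le3$. By convexity, $w/(3K_Y(r))\in S(y)$. ∎

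**B. Bounding the residual from above.** No smoothness or convexity of $X$ is assumed.

**Theorem 1.** *Let $D$ be a dictionary in a Banach space $X$. Let $\|f\|\le1$ and $\|f-f'\|\le\varepsilon$ for some $f'\in\Lambda A_1(D)$, $\Lambda>0$. Then every run with parameter $\tau$ satisfies*

$$\|f_m\|^2\le\varepsilon+2(1+\Lambda)\exp\big(-\tau I_X(m)/12\big),\qquad m\ge1. \tag{3}$$

*In particular, if $\sum_k1/K_X(2^k)=\infty$, the algorithm and its weak versions converge in $X$.*

*Proof.* Put $h_j=f_j-f_{j+1}$ and $d_j=\|f_j\|^2-\|f_{j+1}\|^2$. Let $m_k$ be the first index with $d_{m_k}\le4^{-k}$. Since $\sum d_j\le1$, we have $m_0=0$ and $m_k\le4^k$. Set

$$E_k=\|f_{m_k}\|^2,\qquad b_k=2^{-k}\Big(\Lambda+\sum_{j<m_k}\sqrt{d_j}\Big).$$

Fix $k$ and write $x=f_{m_k}$, $\sigma=2^{-k}$, $K=K_X(2^k)$. Choose $F\in X^*$ with $\|F\|=\|x\|$ and $F(x)=\|x\|^2$. Then $2F(v)\le\|x+v\|^2-\|x\|^2$ for all $v$.

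Suppose that $v$ is a multiple of an element of $D$ and $\Delta(x,v)\le\sigma^2$. The choice of $m_k$ gives $\|x\mp v\|^2\ge\|x\|^2-\sigma^2/\tau$. Hence $\|x\pm v\|^2\le\|x\|^2+2\sigma^2/\tau$, and

$$|F(v)|\le\sigma^2/\tau. \tag{4}$$

We use this twice. For $g\in D$ we have $\Delta(0,\sigma g/2)\le\sigma^2$. By (2), we may take $v=\sigma g/(2K)$ in (4), so that

$$|F(g)|\le2K\sigma/\tau.$$

Next let $j<m_k$ and $z=(f_j+f_{j+1})/2$. The step is optimal on its line, so $\|z\|\ge\|f_{j+1}\|$ and $\Delta(z,h_j/2)\le d_j$. With $\lambda=\sigma/\sqrt{d_j}<1$ we get $\Delta(\lambda z,\lambda h_j/2)\le\sigma^2$. By (2), we may take $v=\lambda h_j/(2K)$, so that

$$|F(h_j)|\le2K\sigma\sqrt{d_j}/\tau.$$

Since $x=f-\sum_{j<m_k}h_j$, these two bounds yield

$$E_k=F(x)\le\varepsilon+2Kb_k/\tau. \tag{5}$$

For $m_k\le j<m_{k+1}$ we have $2^{-k-1}\sqrt{d_j}\le d_j$. Therefore $b_{k+1}\le b_k/2+E_k-E_{k+1}$. Put $p_k=E_k+b_k-\varepsilon$. By (5), $p_k\le3Kb_k/\tau$, and so

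$$p_{k+1}\le p_k-\frac{b_k}2\le\Big(1-\frac{\tau}{6K_X(2^k)}\Big)p_k,\qquad p_0\le1+\Lambda .$$

Given $m$, take $k=\lfloor\log_4m\rfloor$. Then $\|f_m\|^2\le E_k\le\varepsilon+p_k$. Monotonicity of $K_X$ gives $I_X(m)\le2+2\sum_{i<k}1/K_X(2^i)$, and (3) follows. Since the span of $D$ is dense, $\varepsilon$ can be taken arbitrarily small. This proves the last assertion. ∎

**C. Constructing a dictionary along which descent is slow.** We treat $\ell_2$-sums and Orlicz spaces together. Let $M$ be a strictly convex $C^1$ function on $[0,\infty)$ such that

$$M(0)=M'(0)=0,\qquad \lim_{t\to0}\frac{tM'(t)}{M(t)}=2,\qquad M'\ \text{is }\tfrac12\text{-Hölder on bounded intervals}. \tag{6}$$

Then $M(at)/M(a)\to t^2$ as $a\to0$, uniformly for bounded $t\ge0$.

Let $Y_1,Y_2,\dots$ be Banach spaces, each containing $Y$ isometrically. Let $X$ be the space of sequences $x(i)\in Y_i$ with $\Phi(x)<\infty$, where

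$$\Phi(x)=\sum_iM(\|x(i)\|),\qquad\|x\|=\inf\{\lambda>0:\Phi(x/\lambda)\le1\}.$$

Finitely supported sequences are dense in $X$. For $y,w\in Y$ put

$$\Delta_M(y,w)=M(\|y+w\|)+M(\|y-w\|)-2M(\|y\|).$$

For $M(t)=t^2$, the space $X$ is the $\ell_2$-sum of the $Y_i$ and $\Delta_M=\Delta$.

**Lemma 2.** *There are constants $R_*,C_*$, depending only on $M$, with the following property. Suppose that for all large $k$ there are numbers $R_k\in[R_*,k^2]$ and vectors $y_k,z_k,w_k\in Y$ of norm at most $k^{-13}$ such that*

$$\Delta_M(y_k,w_k)\le4^{-k}\le\Delta_M(z_k,w_k/R_k). \tag{7}$$

*Then there are an integer $k_0$, a dictionary $D$ in $X$ and a unit vector $f\in\operatorname{span}D$ whose residuals exist, are uniquely determined, and satisfy*

$$\|f_m\|\ge\exp\Big(-C_*\sum_{i=k_0}^k\frac1{R_i}\Big)\qquad(k\ge k_0,\ m\le2^k). \tag{8}$$

The bulk of the residual will move slowly from one coordinate to the next. A small marker, which jumps to a new coordinate at each step, fixes the order of nearby steps. Each step also contains a multiple of some $w_k$. This costs little at the intended time, when the residual has $\pm y_k$ in the corresponding coordinates. At other times when the direction could compete, the residual has $\pm z_k$ there, and (7) makes the direction unprofitable.

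*Proof.* We fix a small $\kappa\in(0,\frac12)$ depending only on $M$, put $R_*=\kappa^{-2}$, and then take $k_0$ large. Constants in $O(\cdot)$ depend only on $M$. The symbol $o(\cdot)$ refers to $k\to\infty$ and is uniform in the other indices. Write $|x|_1=\sum\|x(i)\|$. On sequences with uniformly bounded coordinates, $\Phi$ is Lipschitz with respect to $|\cdot|_1$.

*The path.* For $k\ge k_0$ call $[k,k+1]$ *stage $k$*, and cut it into $k^5$ equal closed *blocks*. Cut each block into an even number of *steps* of a common length $\theta_k$, where

$$\tfrac12\kappa^2R_k4^{-k}\le\theta_k\le\kappa^2R_k4^{-k}.$$

In particular $\frac124^{-k}\le\theta_k\le k^24^{-k}$. Let $k_0=s_0<s_1<\dots$ be the division points, and let $J(m)$ be the block containing $[s_m,s_{m+1}]$. Define

$$\delta_m=4^{-s_m},\qquad M(a_m)=\delta_m,\qquad\sigma_m=m\bmod2 .$$

Thus $\sigma_m=0$ when $s_m$ is an endpoint of a block.

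Allot distinct coordinates of $X$ as follows: one to each $k\ge k_0$, one to each $m\ge0$, two to each block, and one spare. Let $e_k$, $e'_m$ and $e''$ be a fixed unit vector of $Y$ placed in the coordinate of $k$, the coordinate of $m$ and the spare coordinate, respectively. Write $[y,y']_J$ for the vector with entries $y,y'$ in the coordinates of block $J$.

For a block $J$ of stage $k$, define a continuous function $g_J:\mathbb R\to Y$ by these rules:

- $g_J=y_k$ on $J$;
- $g_J=z_k$ at the points of $[k-1,k+2]$ at distance at least $k^{-5}$ from $J$;
- $g_J=0$ outside $(k-2,k+3)$;
- $g_J$ is affine on the four remaining intervals.

Put $G(s)=\sum_J[g_J(s),-g_J(s)]_J$ and $W_J=\kappa[w_k,w_k]_J$. The reason for using pairs of coordinates is the identity

$$\Phi\big([g,-g]_J+tW_J\big)=2M(\|g\|)+\Delta_M(g,t\kappa w_k). \tag{9}$$

By (7), the even convex function $\chi_k(t)=\Delta_M(y_k,t\kappa w_k)$ lies between $0$ and $4^{-k}$ for $|t|\le1/\kappa$, and $\chi_k(0)=0$. Hence its values and subgradients on $[-1,1]$ are $O(\kappa4^{-k})$.

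On stage $k$ the sum $G$ has $O(k^5)$ nonzero terms. Each has size $O(k^{-13})$ and Lipschitz constant $O(k^{-8})$. So, for a step $m$ of this stage,

$$|G(s_m)|_1=O(k^{-8}),\qquad|G(s_{m+1})-G(s_m)|_1=O(k^{-3}\theta_k)=o(\delta_m). \tag{10}$$

Let $v(s)=(k+1-s)e_k+(s-k)e_{k+1}$ on stage $k$, and define

$$x_m=u_m+a_me'_m+G(s_m)+\sigma_mW_{J(m)},\qquad u_m=\lambda_mv(s_m),$$

where $\lambda_m>0$ is chosen so that $\Phi(x_m)=1$.

The number $\mu_m=\Phi(x_m-u_m)$ is $O(k^{-8})$. By (9) and (10), $\mu_{m+1}-\mu_m=O(\delta_m)$. For $0\le\mu\le\frac12$, the solution $\lambda$ of $\Phi(\lambda v(s))=1-\mu$ stays in a compact subinterval of $(0,\infty)$. It is Lipschitz in $(s,\mu)$, because the derivative of the left side in $\lambda$ is at least $(1-\mu)/\lambda$. Consequently

$$|u_{m+1}-u_m|_1=O(\theta_k),\qquad|u_j-u_m|_1=O(k^{-5})\ \text{ if }\ |s_j-s_m|=O(k^{-5}). \tag{11}$$

*The steps.* Choose a subgradient $P_m$ of $\Phi$ at $x_m$, coordinate by coordinate. Its coordinates have norm $O(1)$ and vanish where $x_m$ vanishes. Put $\nu(x)=\sum\|x(i)\|M'(\|x(i)\|)$, so that $P_m(x_m)=\nu(x_m)\ge1$. Define

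$$\beta_m=P_{m+1}(x_{m+1}-x_m),\qquad\gamma_m=1-\frac{\beta_m}{\nu(x_{m+1})},\qquad h_m=x_m-\gamma_mx_{m+1}.$$

Then $P_{m+1}(h_m)=0$.

To estimate $\beta_m$, write it as $\Phi(x_m)-\Phi(x_{m+1})-P_{m+1}(x_m-x_{m+1})$ and split this over the coordinates.

- Those of $e_k,e_{k+1}$ contribute $O(\theta_k^{3/2})=o(\delta_m)$, by (6) and (11).
- Those of $e'_m,e'_{m+1}$ contribute $M(a_m)+a_{m+1}M'(a_{m+1})-M(a_{m+1})=(2+o(1))\delta_m$.
- Those of $J(m)$ contribute $O(\kappa\delta_m)$, by the bounds on $\chi_k$.
- All others contribute $o(\delta_m)$, by (10).

Thus

$$\beta_m=(2+O(\kappa)+o(1))\delta_m,\qquad0<1-\gamma_m\le3\delta_m. \tag{12}$$

Since $P_{m+1}(h_m)=0$ and $M$ is strictly convex, the coordinate of $e'_m$ gives $\Phi(x_{m+1}+th_m)>1$ for $t\ne0$. Hence

$$\min_t\|x_m-th_m\|=\gamma_m,\quad\text{attained only at }t=1,\text{ where the residual is }\gamma_mx_{m+1}. \tag{13}$$

For a step $j$ of stage $k$, formulas (10)–(12) give

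$$h_j=q_j+a_je'_j-\gamma_ja_{j+1}e'_{j+1}\pm W_{J(j)}+r_j,$$

where $q_j=u_j-\gamma_ju_{j+1}$ lies in the span of $e_k,e_{k+1}$, and $|q_j|_1=O(\theta_k)$, $|r_j|_1=o(\delta_j)$. Apply $P_{j+1}$ to this identity. The number $P_{j+1}(W_{J(j)})$ is a subgradient of $\chi_k$ at $\sigma_{j+1}$, so

$$P_{j+1}(q_j)=(2+O(\kappa)+o(1))\delta_j. \tag{14}$$

*Comparison with the other directions.* We claim that

$$\|x_m+th_j\|>\gamma_m\qquad\text{for all }j\ne m\text{ and all }t. \tag{15}$$

For $j=m-1$ the norm is at least $1$, because $P_m(h_{m-1})=0$. Let $j\notin\{m-1,m\}$ be a step of stage $k$. If $|s_m-k|\ge5$, then $x_m$ and $h_j$ have disjoint supports, and again the norm is at least $1$. So assume $|s_m-k|<5$. Then $\delta_j\asymp\delta_m$.

Put $\psi(t)=\Phi(x_m+th_j)-1$. This function is convex and $\psi(0)=0$. The vector $x_m$ vanishes in the coordinates of $e'_j$ and $e'_{j+1}$. Hence, for $|t|\le2$,

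$$\psi(t)\ge tP_m(q_j)+2\delta_jt^2+\Gamma(t)-o(\delta_j), \tag{16}$$

where, by (9),

$$\Gamma(t)=\Delta_M\big(g,(\sigma\pm t)\kappa w_k\big)-\Delta_M(g,\sigma\kappa w_k),\qquad g=g_{J(j)}(s_m).$$

Here $\sigma=\sigma_m$ if $J(m)=J(j)$, and $\sigma=0$ otherwise. If $\sigma\neq0$ then $g=y_k$. So in all cases $\Gamma(t)\ge-O(\kappa)\delta_j$. There are three possibilities.

1. *$|s_m-s_j|\le2k^{-5}$.* Then $\delta_j=(1+o(1))\delta_m$. By (6) and (11), $(P_m-P_{j+1})(q_j)=O(k^{-5/2}\theta_k)=o(\delta_j)$. Put $T=2$. By (14) and (16),
$$\psi(t)\ge\big(2t+2t^2-O(\kappa)-o(1)\big)\delta_j\qquad(|t|\le T).$$
The polynomial $2t+2t^2$ is at least $-\frac12$ everywhere and at least $4$ at $t=\pm2$.

2. *$s_m\notin[k-1,k+2]$.* Then $P_m(q_j)=0$. With $T=2$,
$$\psi(t)\ge\big(2t^2-O(\kappa)-o(1)\big)\delta_j\qquad(|t|\le T).$$

3. *$s_m\in[k-1,k+2]$ and $|s_m-s_j|>2k^{-5}$.* Then $g=z_k$ and $\sigma=0$. Put $T=1/(\kappa R_k)\le\kappa$. Since $T|q_j|_1=O(\kappa\delta_j)$,
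$$\psi(t)\ge\Delta_M(z_k,t\kappa w_k)-\big(O(\kappa)+o(1)\big)\delta_j\qquad(|t|\le T).$$
The first term is nonnegative. By (7), it is at least $4^{-k}\ge\delta_j$ at $t=\pm T$.

For small $\kappa$ and large $k_0$, each case gives $\psi(\pm T)>0$ and $\psi\ge-\delta_m$ on $[-T,T]$. By convexity $\psi>0$ outside this interval, so (15) holds there.

For $|t|\le T$ put $z=x_m+th_j$. The vectors $z$ and $x_{m+1}$ involve a bounded number of the $e_i$, with coefficients that differ by $o(1)$. Their remaining parts have $|\cdot|_1$-norm $o(1)$. Thus $\nu(z)=(1+o(1))\nu(x_{m+1})$. By convexity and (12),

$$\Phi(z/\gamma_m)\ge\Phi(z)+(1-\gamma_m)\nu(z)\ge1-\delta_m+(1-o(1))\beta_m>1 .$$

This proves (15).

*Completion of the dictionary.* Let $D$ consist of the normalizations of all the $h_j$, of $e''$, and of all vectors $e''+\eta_iy$. Here $y$ is any unit vector of $Y_i$, placed in coordinate $i$, and the numbers $\eta_i\in(0,1)$ are chosen below. The span of $D$ contains every finitely supported sequence, so $D$ is a dictionary.

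The direction $e''$ does not decrease $\|x_m\|$. Neither does $e''+\eta_iy$ when $x_m(i)=0$. For a given $i$ only finitely many $m$ remain. For all of them, if $\eta_i$ is small enough,

$$\Phi\big(x_m+t(e''+\eta_iy)\big)\ge1-O(\eta_i)|t|+M(|t|)>\gamma_m\qquad\text{for all }t,y.$$

Since $\|z\|\ge\min(1,\Phi(z))$, these directions are also strictly worse than $h_m$.

Take $f=x_0$. By (13), (15) and homogeneity, the residuals are uniquely determined and equal $f_m=\gamma_0\cdots\gamma_{m-1}x_m$. Stage $k$ has $1/\theta_k\ge2^k$ steps. By (12), the sum of $1-\gamma_j$ over this stage is at most $3\cdot4^{-k}/\theta_k\le6/(\kappa^2R_k)$. Since $\gamma_j\ge e^{-2(1-\gamma_j)}$, we obtain (8) with $C_*=12\kappa^{-2}$. ∎

Parts A, B and C now give the main result.

**Theorem 2.** *Let $Y$ be any Banach space, and let $X=L_2(\mu;Y)$, where $L_2(\mu)$ is infinite-dimensional. The X-greedy algorithm converges in $X$ if and only if*

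$$\sum_{k=0}^\infty\frac1{K_Y(2^k)}=\infty. \tag{17}$$

*Moreover, for every dictionary $D$, every $f\in A_1(D)$ and every run,*

$$\|f_m\|\le2\exp\big(-I_Y(m)/72\big),\qquad m\ge1. \tag{18}$$

*For some dictionary $D$ and some $f\in A_1(D)$ the residuals are uniquely determined and*

$$\|f_m\|\ge c\,\exp\big(-C\,I_Y(m)\big),\qquad m\ge1, \tag{19}$$

*where $C$ is an absolute constant and $c>0$ does not depend on $m$.*

*Proof.* Estimate (18) and the sufficiency of (17) follow from Theorem 1 and Lemma 1. Necessity follows from (19), which we now prove.

Partition the measure space into a sequence of sets, each containing a set of finite positive measure. This writes $X$ as an $\ell_2$-sum of spaces $Y_i$ that contain $Y$ isometrically. So part C applies with $M(t)=t^2$, and $R_*,C_*$ are absolute.

Suppose first that $K_Y\le2R_*$ everywhere. Then $I_Y(m)\ge(\log_2m)/(2R_*)$. Let $D$ consist of all unit vectors supported in one coordinate, and take $f$ with $\|f(i)\|=1/(2i^2)$. Then $f\in A_1(D)$, and the algorithm deletes the coordinates in order. Hence $\|f_m\|\asymp m^{-3/2}$, which gives (19).

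Otherwise put $R_k=\min\{k^2,\frac12K_Y(2^{k/2})\}$, so that $R_k\ge R_*$ for large $k$. Since $R_k<K_Y(2^{k/2})$, there are $y,z\in Y$ of norm at most $2^{k/2}$ and a vector $w\in S(y)$ with $w/R_k\notin S(z)$. By (1), $\|w\|\le2^{k/2}+1$. For large $k$, the vectors $2^{-k}y$, $2^{-k}z$, $2^{-k}w$ satisfy the hypotheses of Lemma 2.

For $k=\lceil\log_2m\rceil\ge k_0$ we have

$$\sum_{i=k_0}^k\frac1{R_i}\le2+2\sum_{i=0}^{k}\frac1{K_Y(2^{i/2})}\le2+4I_Y(m).$$

The vector $f$ of Lemma 2 lies in the span of $D$, so a positive multiple of it lies in $A_1(D)$. Now (8) gives (19), after $c$ is adjusted for the finitely many smaller $m$. ∎

It follows that, in these spaces, a power rate $m^{-\beta}$, $\beta>0$, holds on $A_1(D)$ for all dictionaries exactly when $K_Y$ is bounded. Indeed, for unbounded $K_Y$ we have $I_Y(m)=o(\ln m)$.

We turn to the classical moduli of smoothness and convexity,

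$$\rho_X(t)=\sup_{\|x\|=1,\ \|w\|\le t}\frac{\|x+w\|+\|x-w\|}2-1,\qquad \delta_X(t)=\inf_{\|x\pm w\|\le1,\ 2\|w\|\ge t}\big(1-\|x\|\big).$$

From here on, positive constants $c,C$ may depend on the space.

**Corollary.** *Let $a,b\ge0$, and suppose that for $0<t\le1$*

$$\rho_X(t)\le Ct^2\ln^a(e/t),\qquad\delta_X(t)\ge ct^2\ln^{-b}(e/t).$$

*Then $K_X(r)\le C\ln^{(a+b)/2}(e+r)$. If $a+b\le2$, the algorithm converges in $X$.*

*Proof.* Put $u=\|x+w\|$, $v=\|x-w\|$ and $t=\|w\|>0$. Then

$$\Delta(x,w)=\Big[\tfrac12(u+v)^2-2\|x\|^2\Big]+\tfrac12(u-v)^2,$$

and both terms are nonnegative. If $t\le\|x\|=1$, this is at most $6\rho_X(t)+2t^2$. If $t\ge\|x\|$, it is at most $6t^2$ by (1).

For a lower bound, normalize so that $1=u\ge v$; then $t\le1$. If $1-v\ge t/2$, then $\Delta\ge t^2/8$. Otherwise $v>\frac12$, and the vectors $v(x+w)$ and $x-w$ have norm $v$ and are at distance at least $t$. Their midpoint has norm at most $v(1-\delta_X(t))$. Hence $\|x\|\le(1+v-\delta_X(t))/2$ and $\Delta\ge\delta_X(t)/2$.

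By homogeneity,

$$ct^2\ln^{-b}(e+\|x\|/t)\le\Delta(x,w)\le Ct^2\ln^a(e+\|x\|/t).$$

So for $\|x\|\le r$ the set $S(x)$ lies between the balls of radii $c\ln^{-a/2}(e+r)$ and $C\ln^{b/2}(e+r)$. This bounds $K_X$, and Theorem 1 applies. ∎

**Theorem 3.** *For $\alpha\in\mathbb R$ let $M(0)=M'(0)=0$ and $M''(t)=\ln^\alpha(e+1/t)$. The X-greedy algorithm converges in the Orlicz sequence space $\ell_M$, with the Luxemburg norm, if and only if $|\alpha|\le2$.*

For $\alpha\ne0$ this space is not isomorphic to Hilbert space, since its unit vector basis is unconditional and is not equivalent to that of $\ell_2$.

*Proof.* The space is that of part C with $Y_i=Y=\mathbb R$. Write $L=M''$. This function is slowly varying at $0$ and square integrable on bounded intervals, so (6) holds. Also $M(t)\asymp tM'(t)\asymp t^2L(t)$, and

$$\Delta_M(\xi,\omega)=\int_{-|\omega|}^{|\omega|}(|\omega|-|s|)\,L(|\xi+s|)\,ds\asymp\omega^2L(|\xi|+|\omega|). \tag{20}$$

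*Divergence for $|\alpha|>2$.* For $\xi\in\{0,k^{-13}\}$ let $\omega(\xi)>0$ solve $\Delta_M(\xi,\omega)=4^{-k}$. By (20),

$$\omega(0)\asymp2^{-k}k^{-\alpha/2},\qquad\omega(k^{-13})\asymp2^{-k}(\ln k)^{-\alpha/2}.$$

Let $y_k$ be the point with the larger value of $\omega$, and $z_k$ the other. Put $w_k=\omega(y_k)$ and $R_k=\min\{k^2,\ \omega(y_k)/\omega(z_k)\}$. The ratio is of order $(k/\ln k)^{|\alpha|/2}$. So Lemma 2 applies and $\sum1/R_k<\infty$. By (8), the residuals do not tend to zero.

*Convergence for $|\alpha|\le2$.* Put $a=\max(\alpha,0)$ and $b=\max(-\alpha,0)$. We first show that, for $\|x\|\le1$ and $\|w\|=t\in(0,1]$,

$$ct^2\ln^{-b}(e/t)\le\Phi(x+w)+\Phi(x-w)-2\Phi(x)\le Ct^2\ln^a(e/t). \tag{21}$$

Let $v_i=|w(i)|/t$ and $\xi_i=(|x(i)|+|w(i)|)/4$, omitting indices with $w(i)=0$. Then $\sum M(v_i)=1$ and $\sum M(\xi_i)\le\frac12$. By (20), the middle expression in (21) is of order $t^2\sum v_i^2L(\xi_i)$.

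The indices with $v_i<\xi_i$ contribute at most $C\sum M(\xi_i)\le C$ to this sum. The other indices carry at least half of $\sum M(v_i)$. For them $tv_i/4\le\xi_i\le v_i$, so

$$c\ln^{-b}(e/t)\le L(\xi_i)/L(v_i)\le C\ln^a(e/t).$$

This proves (21).

Let $q=\sup_t tM'(t)/M(t)<\infty$. In the unit ball $\Phi(x)\ge\|x\|^q$, so $1-\|x\|\ge(1-\Phi(x))/q$. The left inequality in (21) therefore gives $\delta_X(t)\ge ct^2\ln^{-b}(e/t)$.

Now let $\|x\|=1$ and $\|w\|\le t\le\frac14$, and let $F$ be a norming functional of $x$. Put $\lambda=F(w)$ and $v_\pm=\pm(w-\lambda x)/(1\pm\lambda)$. Then

$$x\pm w=(1\pm\lambda)(x+v_\pm),\qquad F(v_\pm)=0,\qquad\|v_\pm\|\le3t.$$

For either vector $v=v_\pm$, both $x+v$ and $x-v$ have norm at least $1$. Hence

$$\|x+v\|-1\le\Phi(x+v)+\Phi(x-v)-2.$$

The right inequality in (21) now gives $\rho_X(t)\le Ct^2\ln^a(e/t)$; for $t>\frac14$ this bound is trivial. Since $a+b=|\alpha|\le2$, the Corollary applies. ∎

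Condition (17) is sufficient for convergence in $Y$ itself, but it is not necessary there. For example, let $Y$ be the plane with the $\ell_p$ norm, $1<p<\infty$, $p\ne2$. Comparing $S(0)$ with $S((r,0))$ in the direction $(0,1)$ gives $K_Y(r)\ge cr^{|1-2/p|}$, so (17) fails. The algorithm converges in $Y$, as it does in every smooth finite-dimensional space (<sup>(7)</sup>, Proposition 3.1). By Theorem 2 it can diverge in $\ell_2(Y)$, although this space is isomorphic to Hilbert space. Temlyakov's question is thus settled for the spaces of Theorems 2 and 3. A criterion covering every Banach space is still unknown.
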